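# A CONTRACTED HYBRID PROXIMAL METHOD AND THE HIGHER-ORDER COMPLEXITY OF MONOTONE VARIATIONAL INEQUALITIES IN BREGMAN GEOMETRY

Claude

*Autonomous unpublished manuscript*

The generalized proximal point method of Solodov and Svaiter accepts an approximate solution of a subproblem if it passes a relative error test stated in Bregman distances. We show that this test, with tolerance one, can be kept valid around a fixed center while the regularization parameter grows rapidly. Let the operator be monotone and Hölder smooth of order $s>1$, where $s=2$ means a Lipschitz Jacobian. Let the Bregman function be strongly convex in an arbitrary norm and bounded on the feasible set. The resulting method finds a point with strong gap $O(k^{-(3s-1)/2})$ in $k$ iterations. Each iteration uses one Taylor expansion, one operator value and one regularized subproblem, whose cost is not counted. This exponent was recently reached in Euclidean geometry; for general Bregman functions the best exponent known to us was $(s+1)/2$. For Bregman functions that are uniformly convex of degree $q\le s+1$, we obtain the exponent $s-1+(s+1)/q$. Among deterministic methods and in high dimension, these rates are optimal up to constants on the unit balls of the $\ell_p$ and Schatten $p$-norms, $1<p\le s+1$, and up to logarithms on the spectraplex.

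*Key words.* Proximal point method, Bregman function, monotone variational inequality, higher-order method, oracle complexity.

**1. Introduction.** This paper studies the work needed to solve a generalized proximal subproblem within a relative error tolerance. We have two aims. One is to determine how this work depends on the regularization parameter. The other is to deduce optimal second-order and higher-order methods for monotone variational inequalities outside Euclidean geometry.

Let $C\subset R^n$ be closed and convex, and let $T$ be a monotone operator. The problem VIP$(T,C)$ asks for $x^*\in C$ and $v^*\in T(x^*)$ with $\langle v^*,u-x^*\rangle\ge0$ for all $u\in C$. We measure the quality of a pair $y\in C$, $v\in T(y)$ by the *strong gap*

$$\operatorname{Gap}(y,v)=\sup_{u\in C}\langle v,y-u\rangle .$$

It dominates the weak (Minty) gap and, for convex-concave saddle problems, the duality gap.

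Given a Bregman function $f$, a center $x$ and a parameter $c>0$, the generalized proximal subproblem is $0\in cT(\cdot)+\nabla f(\cdot)-\nabla f(x)$. Solodov and Svaiter (2000) accept $y$ and $v\in T(y)$ as an inexact solution with tolerance $\sigma\in[0,1)$ if

$$D_f(y,z)\le\sigma^2D_f(y,x),\qquad\text{where }\ \nabla f(z)=\nabla f(x)-cv. \tag{1}$$

They prove convergence of the method that moves the center to $z$, but do not estimate the cost of finding such a pair. This cost governs the complexity of the whole problem. Indeed, as we recall in §2, condition (1) gives $\operatorname{Gap}(y,v)\le\sup_{u\in C}D_f(u,x)/c$, even for $\sigma=1$.

Suppose that $T$ has a Lipschitz derivative of order $s-1$, for an integer $s$. For $s=2$ and the Euclidean distance, Monteiro and Svaiter (2012) met a test of type (1) with Newton steps and obtained the rate $k^{-3/2}$. The rate $k^{-(s+1)/2}$, for the weak gap at an averaged point, was then established for all $s$ and in Bregman geometry; see Bullins and Lai (2022), Adil, Bullins, Jambulapati and Sachdeva (2022), and Jiang and Mokhtari (2025). Laude (2026) studies Newton steps and the test (1) within augmented Lagrangian methods.

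The Euclidean theory has since changed. Using Halpern's iteration, Chen et al. (2026a) obtained the rate $k^{-s}$ up to logarithms. Jiang and Yoon (2026), H. Zhang et al. (2026) and X. Zhang et al. (2026) reached the exponent $(3s-1)/2$. It matches the lower bounds of Chen et al. (2026b) and Jiang and Yoon (2026). These methods are built on Euclidean resolvents, which are nonexpansive. Bregman resolvents need not be nonexpansive, and as far as we know the exponent $(s+1)/2$ has remained the best one for general Bregman functions.

We obtain the exponent $(3s-1)/2$ for every strongly convex Bregman function, every norm and every real $s>1$. The bound concerns the strong gap and has no logarithmic factor in $k$. For example, let $T$ be monotone on the simplex, with a Jacobian that is $L$-Lipschitz in the $\ell_1$ geometry. Then at most $3j$ iterations give

$$\operatorname{Gap}\le 100\,L\,(\log n)^{3/2}\,j^{-5/2}.$$

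We also treat uniformly convex Bregman functions and prove matching lower bounds on a range of sets.

The proof replaces nonexpansiveness by a property of the two sides of (1). Fix the center $x$. Increase $c$ to $c/(1-\alpha)$, and replace $y$ by $y^+=(1-\alpha)y+\alpha u$, where $u\in C$ is arbitrary. Let $z^+$ be the point associated by (1) with the new parameter and with $v^+\in T(y^+)$. Then

$$D_f(y^+,z^+)-D_f(y^+,x)\ \le\ D_f(y,z)-D_f(y,x)\ +\ D_f(u,z^+)-D_f(u,z). \tag{2}$$

Hence the test is preserved whenever $u$ passes a test of the same form, centered at $z$. It turns out that the distances $\|u-z\|$ are then square summable, so they are typically of order $k^{-1/2}$. With $\alpha$ of order $1/k$, the point $y^+$ can be predicted within $k^{-3/2}$. A Taylor model is accurate enough at that distance to allow very large parameters.

Several ingredients have precedents. The quantity $D_f(y,z)/c$ is a regularized gap function (Fukushima 1992). Such functions are Lyapunov functions for perturbed best response dynamics in monotone games (Hofbauer and Sandholm 2009). Contracted proximal subproblems were used for convex minimization by Doikov and Nesterov (2020). We avoid a search over $\alpha$ by damping, an idea of Carmon, Hausler, Jambulapati, Jin and Sidford (2022) in convex minimization. We analyze the damping through the enlargement of $T$ (Burachik, Iusem and Svaiter 1997) and its transportation formula (Burachik, Sagastizábal and Svaiter 1999). For $f=\frac12\|\cdot\|_2^2$, our undamped step with an exact subproblem is a Halpern step, and the use of a predictor parallels the Euclidean works cited above.

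Section 2 proves (2) in a form that allows damping. Section 3 states the algorithm and the main results. The upper bounds are proved in §4 and the lower bounds in §5.

Throughout, $\|\cdot\|$ is an arbitrary norm on $R^n$ and $\|\cdot\|_*$ is its dual. Derivatives of operators carry the norms induced by this pair. We write $f^*$ for the conjugate of $f$, ri for the relative interior, Dom for the domain of an operator, and $q'=q/(q-1)$.

**2. Bregman distance and contracted steps.** We work with dual points, so that boundary coercive Bregman functions and projection-type regularizations are covered together.

DEFINITION 2.1. Let $q\ge2$. A closed convex function $f$ with effective domain $C$ is a *kernel of degree $q$* if

$$f(u)\ge f(z)+\langle\xi,u-z\rangle+\tfrac1q\|u-z\|^q\qquad\text{for all }u,z\in C,\ \xi\in\partial f(z).$$

Degree two is strong convexity. For any kernel, $f^*$ is finite and differentiable, and $\nabla f^*(\xi)$ is the unique $z\in C$ with $\xi\in\partial f(z)$. Put

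$$D(u,\xi)=f(u)+f^*(\xi)-\langle\xi,u\rangle .$$

If $\xi=\nabla f(z)$, this is the usual Bregman distance $D_f(u,z)$. By Definition 2.1,

$$D(u,\xi)\ge\tfrac1q\|u-\nabla f^*(\xi)\|^q. \tag{3}$$

If $\zeta\in\partial f(u)$, then for every $e\in R^n$,

$$D(u,\zeta+e)=\sup_{w\in C}\{\langle e,w-u\rangle-D(w,\zeta)\}\le\tfrac1{q'}\|e\|_*^{q'}. \tag{4}$$

Fix a center $x^0\in C$ and some $\theta\in\partial f(x^0)$. Define

$$Q(y,\xi)=D(y,\xi)-D(y,\theta)=f^*(\xi)-f^*(\theta)+\langle\theta-\xi,y\rangle .$$

The test (1) with $\sigma=1$ reads $Q(y,\theta-cv)\le0$. For $\xi=\theta-cv$ and any $u\in C$,

$$Q(y,\xi)=D(u,\xi)-D(u,\theta)+c\langle v,y-u\rangle. \tag{5}$$

This is the four-point lemma of Solodov and Svaiter (2000, Corollary 2.6). Since $\min_uD(u,\xi)=0$, it follows that

$$Q(y,\theta-cv)=\max_{u\in C}\{c\langle v,y-u\rangle-D(u,\theta)\}. \tag{6}$$

For $\eta\ge0$, we write $v\in T^\eta(y)$ if $\langle w-v,x-y\rangle\ge-\eta$ for all $x\in C$ and $w\in T(x)$.

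LEMMA 2.2 (CONTRACTED STEP). *Let $T$ be monotone on $C$. Let $0\le c<a$, $y\in C$, $\eta\ge0$ and $\xi=\theta-cv$, where either $c=0$ or $v\in T^\eta(y)$. Take any $u\in C$ and $t\in(0,1]$, and let*

$$\alpha=1-c/a,\qquad \hat y=(1-\alpha)y+\alpha u,\qquad \hat v\in T(\hat y).$$

*Define*

$$c^+=(1-t)c+ta,\qquad \tau=ta/c^+,\qquad (y^+,v^+)=(1-\tau)(y,v)+\tau(\hat y,\hat v), \tag{7}$$

*so that*

$$\xi^+:=\theta-c^+v^+=(1-t)\xi+t(\theta-a\hat v). \tag{8}$$

*Put $\Delta=D(u,\xi^+)-D(u,\xi)$ and $\kappa=ca/(a-c)$. Then $v^+\in T^{\eta^+}(y^+)$ for some $\eta^+\ge0$ with the following properties.*

(i) *If $t=1$, then $\eta^+=0$ and $Q(y^+,\xi^+)\le Q(y,\xi)+\kappa\eta+\Delta$.*

(ii) *If $t<1$ and $\kappa^+=c^+a/(a-c^+)$, then $Q(y^+,\xi^+)+\kappa^+\eta^+=Q(y,\xi)+\kappa\eta+\Delta$.*

PROOF. We have $c^+(1-\tau)=(1-t)c$ and $a(\hat y-u)=c(y-u)$. Therefore

$$c^+(y^+-u)=(1-t)c(y-u)+ta(\hat y-u)=c(y-u).$$

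Let $\gamma=\langle\hat v-v,\hat y-y\rangle$. Apply (5) before and after the step, with the same $u$. Since $\hat y-y=\alpha(u-y)$ and $\kappa=c/\alpha$,

$$Q(y^+,\xi^+)-Q(y,\xi)=\Delta+c\langle v^+-v,y-u\rangle=\Delta-\kappa\tau\gamma. \tag{9}$$

If $c=0$, then $\kappa=0$ and $\tau=1$, and both claims hold with $\eta^+=0$.

Suppose that $c>0$. Then $\gamma\ge-\eta$, so $\eta^+:=(1-\tau)(\eta+\tau\gamma)$ is nonnegative. For $x\in C$ and $w\in T(x)$,

$$\langle w-v^+,x-y^+\rangle=(1-\tau)\langle w-v,x-y\rangle+\tau\langle w-\hat v,x-\hat y\rangle-\tau(1-\tau)\gamma\ge-\eta^+.$$

Thus $v^+\in T^{\eta^+}(y^+)$.

If $t=1$, then $\tau=1$ and $\eta^+=0$, and (i) follows from (9) and $\gamma\ge-\eta$. If $t<1$, then $a-c^+=(1-t)(a-c)$, which gives $\kappa^+(1-\tau)=\kappa$. Hence $\kappa^+\eta^+=\kappa\eta+\kappa\tau\gamma$. Adding this to (9) proves (ii). □

Inequality (2) is the case $t=1$, $\eta=0$.

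**3. The contracted hybrid proximal method.** Let $s>1$ be real. Write $s=m+\nu$, with $m\ge1$ an integer and $\nu\in(0,1]$. We make three assumptions.

**H1.** The function $f$ is a kernel of degree $q$ on $C$, with $2\le q\le s+1$.

**H2.** $T=F+B$. The map $F$ is monotone on $C$ and $m$ times continuously differentiable on an open set containing $C$. For some $L>0$,

$$\|F^{(m)}(x)-F^{(m)}(y)\|\le L\|x-y\|^\nu\qquad\text{for all }x,y\in C.$$

The operator $B$ is maximal monotone, and $\operatorname{ri}C\cap\operatorname{ri}\operatorname{Dom}(B)\ne\emptyset$.

**H3.** VIP$(T,C)$ has a solution $(x^*,v^*)$.

The main case is $B=0$. In general, $B$ is a known term that is kept in the subproblems. Let $F_{\bar y}$ be the Taylor polynomial of $F$ of degree $m$ at $\bar y\in C$. By H2, for $y\in C$,

$$\|F(y)-F_{\bar y}(y)\|_*\le L\|y-\bar y\|^s,\qquad\|F'(y)-F'_{\bar y}(y)\|\le L\|y-\bar y\|^{s-1}. \tag{10}$$

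Define

$$r=\frac{s+1}q-1\ge0,\qquad\rho=s+r=s-1+\frac{s+1}q .$$

For $q=2$ we have $\rho=(3s-1)/2$. Given $R>0$, the target parameters and the damping functions are

$$a_j=\frac{j^{\rho}}{(4\rho)^sLR^r},\qquad\mu_j(d)=\max\{1,(jd/R)^r\}\quad(d\ge0),$$

where $\mu_j\equiv1$ if $r=0$.

**Algorithm 1. Contracted Hybrid Proximal Method.**

**Initialization:** *Choose $R>0$, $x^0\in C$ and $\theta\in\partial f(x^0)$. Set $j=1$, $c=0$, $y=x^0$ and $v=0$.*

**Iteration:** *Put*

$$\xi=\theta-cv,\qquad z=\nabla f^*(\xi),\qquad\alpha=1-c/a_j,\qquad\bar y=(1-\alpha)y+\alpha z,$$

*and evaluate $F_{\bar y}$. Writing $\hat y=(1-\alpha)y+\alpha u$, find $u\in C$, $\zeta\in\partial f(u)$ and $b\in B(\hat y)$ such that*

$$\zeta=(1-t)\xi+t\bigl(\theta-a_j(F_{\bar y}(\hat y)+b)\bigr),\qquad\text{where }t=1/\mu_j(D(u,\xi)). \tag{11}$$

*Put $\hat v=F(\hat y)+b$, and update $(c,y,v)$ by (7) with $a=a_j$.*

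*If $t=1$ (a serious step), record $(y^j,v^j)=(\hat y,\hat v)$ and increase $j$ by one. If $t<1$ (a damped step), keep $j$. Repeat.*

Each iteration queries $F$ at two points of $C$. Subproblem (11) involves only the Taylor polynomial. It is a monotone problem if $q=2$ or $s\le2$ (Remark 4.3), and it need not be solved exactly (Remark 4.4).

Our main result is the following.

THEOREM 3.1. *Assume* H1–H3. *Then Algorithm 1 is well defined, and its $j$th serious step occurs within $j\,(1+2D(x^*,\theta)/R)$ iterations. The recorded pair satisfies $y^j\in C$, $v^j\in T(y^j)$ and*

$$D(y^j,\theta-a_jv^j)\le D(y^j,\theta).$$

*Equivalently,*

$$\langle v^j,y^j-u\rangle\le D(u,\theta)/a_j\qquad\text{for all }u\in C. \tag{12}$$

*In particular, if $D(\cdot,\theta)\le R$ on $C$, then at most $3j$ iterations produce*

$$\operatorname{Gap}(y^j,v^j)\le\frac{(4\rho)^s\,L\,R^{(s+1)/q}}{j^{\rho}}. \tag{13}$$

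If $C=R^n$, then $v^*=0$, and so $\langle v^j,y^j-x^*\rangle\ge0$. In this case (12) also bounds the residual: for every $\delta>0$,

$$\|v^j\|_*\le\frac1{\delta a_j}\max\{D(u,\theta)\mid\|u-x^*\|\le\delta\}.$$

The theorem also gives the cost of the original test (1).

COROLLARY 3.2. *Assume* H1–H3. *Let $c>0$, $\sigma\in(0,1)$ and $R\ge D(x^*,\theta)$, with $R>0$. A pair $y\in C$, $v\in T(y)$ with $D(y,\theta-cv)\le\sigma^2D(y,\theta)$ can be found in at most*

$$3\left\lceil\bigl((4\rho)^s\,cLR^r/\sigma^2\bigr)^{1/\rho}\right\rceil$$

*iterations of Algorithm 1, applied with $B$ replaced by $B+\frac{1-\sigma^2}c(\partial f-\theta)$.*

To state optimality, let $B=0$. A *deterministic method with $k$ calls* chooses $k$ points of $C$ in succession, receives at each one the germ of $F$ (hence all its derivatives), and returns a point $y\in C$. Its other computations are unrestricted. Let $\mathcal E(k)$ be the infimum, over such methods, of the worst value of $\operatorname{Gap}(y,F(y))$ over all $F$ satisfying H2.

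THEOREM 3.3. *Let $s>1$ and $k\ge6$.*

(i) *Let $1<p\le s+1$ and $q=\max\{2,p\}$. Let $\|\cdot\|$ be the $\ell_p$ norm on $R^d$ or the Schatten $p$-norm on $d\times d$ matrices, and let $C$ be its unit ball. There are $K_1,K_2>0$, depending only on $s$ and $p$, such that for all $d$ larger than a function of $k$ and $p$,*

$$K_1Lk^{-\rho}\le\mathcal E(k)\le K_2Lk^{-\rho}.$$

(ii) *Let $C$ be the spectraplex of symmetric positive semidefinite $d\times d$ matrices of trace one, with the trace norm. There are $K_1,K_2>0$, depending only on $s$, such that for $d>512(k+1)^4$,*

$$K_1Lk^{-(3s-1)/2}\le\mathcal E(k)\le K_2L(\log d)^{(s+1)/2}k^{-(3s-1)/2}.$$

*Algorithm 1 attains the upper bounds in every dimension $d\ge2$.*

A pair satisfying (1) has gap at most $\sup_CD(\cdot,\theta)/c$. So, on the sets in (i), the power of $c$ in Corollary 3.2 cannot be lowered either.

The upper bound in (ii) also holds on the simplex, where we do not prove a matching lower bound. We make no claim for $q>s+1$. The constants $s$ and $L$ are assumed known.

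**4. Convergence analysis.** Set $a_0=0$. By (7), while the target is $a_j$ we have $a_{j-1}\le c<a_j$. Therefore

$$0<\alpha\le1-(1-1/j)^\rho\le\rho/j. \tag{14}$$

LEMMA 4.1. *Subproblem* (11) *has a solution.*

PROOF. Write $\hat y(u)=(1-\alpha)y+\alpha u$, and define

$$\psi(u)=\int_0^{D(u,\xi)}\mu_j(d)\,\mathrm{d}d\qquad(u\in C),$$

with $\psi=+\infty$ outside $C$. Since $\mu_j$ is continuous, nondecreasing and at least one, $\psi$ is closed and convex, with

$$\partial\psi(u)=\mu_j(D(u,\xi))\,(\partial f(u)-\xi).$$

Let $M(u)=a_jB(\hat y(u))+\partial\psi(u)$. Dividing (11) by $t$ shows that it is equivalent to

$$\theta-\xi-a_jF_{\bar y}(\hat y(u))\in M(u). \tag{15}$$

At the first iteration $\alpha=1$. At later iterations $y$ is a convex combination of points of $\operatorname{Dom}(B)$, so it lies in the closure of $\operatorname{Dom}(B)$, which is convex. In both cases, any $u\in\operatorname{ri}C\cap\operatorname{ri}\operatorname{Dom}(B)$ has $\hat y(u)\in\operatorname{ri}\operatorname{Dom}(B)$. A sum of two maximal monotone operators on $R^n$ is maximal monotone if the relative interiors of their domains meet (Rockafellar 1970). Hence $M$ is maximal monotone.

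Because $\mu_j\ge1$, Definition 2.1 gives

$$\langle g_1-g_2,u_1-u_2\rangle\ge\tfrac2q\|u_1-u_2\|^q\qquad\text{for }g_i\in M(u_i).$$

Thus $M^{-1}$ is single-valued and continuous on all of $R^n$.

By (3) and $q(r+1)=s+1$, the function $\psi$ is bounded below by a positive multiple of $\|u-z\|^{s+1}$. Fix $u_0\in\operatorname{Dom}(M)$ and $b_0\in B(\hat y(u_0))$. For $g\in M(u)$,

$$\langle g,u-u_0\rangle\ge a_j\langle b_0,u-u_0\rangle+\psi(u)-\psi(u_0).$$

It follows that $\|M^{-1}(g)\|=O(1+\|g\|_*^{1/s})$. The polynomial $F_{\bar y}$ has degree at most $m<s$. Therefore the continuous map

$$u\mapsto M^{-1}\bigl(\theta-\xi-a_jF_{\bar y}(\hat y(u))\bigr)$$

sends a sufficiently large ball into itself. By Brouwer's theorem it has a fixed point, which solves (15). □

We next check that $u$ passes a test of the form (1), centered at $z$.

LEMMA 4.2. *At every iteration,*

$$D(u,\xi^+)\le\tfrac12D(u,\xi). \tag{16}$$

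*At a damped step, $D(u,\xi)>R/j$.*

PROOF. Put $d=D(u,\xi)$. By (8) and (11), $\xi^+=\zeta+e$, where

$$e=ta_j\bigl(F_{\bar y}(\hat y)-F(\hat y)\bigr).$$

We have $\hat y-\bar y=\alpha(u-z)$. If $d=0$, then $u=z$, so $e=0$ and (16) follows from (4).

Let $d>0$. Using (10), (14), (3) and the definition of $a_j$,

$$\|e\|_*\le ta_jL(\rho/j)^s(qd)^{s/q}=t\,(j/R)^r\,(q^{1/q}/4)^s\,d^{s/q}.$$

Now $t(j/R)^r\le d^{-r}$, $q^{1/q}\le2$ and $s/q-r=1/q'$. Hence $\|e\|_*\le\frac12d^{1/q'}$, and (4) gives (16).

Finally, $t<1$ means $(jd/R)^r>1$, and so $d>R/j$. □

PROOF OF THEOREM 3.1. The algorithm is well defined by Lemma 4.1. Attach to each state $(c,y,v)$ the number $\eta$ supplied by Lemma 2.2, starting from $\eta=0$, and let

$$\Phi=Q(y,\xi)+\frac{ca_j}{a_j-c}\,\eta .$$

Initially $\Phi=0$. After a serious step $\eta=0$, so the change of target does not affect $\Phi$. Lemmas 2.2 and 4.2 therefore show that every iteration satisfies

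$$\Phi^+\le\Phi-\tfrac12D(u,\xi). \tag{17}$$

We now bound $\Phi$ from below. If $c>0$, then $v\in T^\eta(y)$, and since $y\in C$,

$$\langle v,y-x^*\rangle\ge\langle v^*,y-x^*\rangle-\eta\ge-\eta .$$

Apply (5) with $u=x^*$ and use $ca_j/(a_j-c)\ge c$. This gives $\Phi\ge-D(x^*,\theta)$. Together with (17),

$$\sum D(u,\xi)\le2D(x^*,\theta),$$

where the sum is over all iterations.

By Lemma 4.2, each damped step taken before the $j$th serious step contributes more than $R/j$ to this sum. So there are at most $2jD(x^*,\theta)/R$ such steps. This proves the iteration bound.

Immediately after the $j$th serious step we have $c=a_j$, $(y,v)=(y^j,v^j)$ and $\eta=0$. Thus

$$Q(y^j,\theta-a_jv^j)=\Phi\le0,$$

which by (6) is equivalent to (12). Estimate (13) follows from (12) and $r+1=(s+1)/q$. □

PROOF OF COROLLARY 3.2. Put $\lambda=(1-\sigma^2)/c$, $\tilde B=B+\lambda(\partial f-\theta)$ and $\tilde T=F+\tilde B$. By the sum theorem, $\tilde B$ satisfies H2. Let $N_C$ be the normal cone operator of $C$. The operator $\tilde T+N_C$ is maximal and uniformly monotone, so VIP$(\tilde T,C)$ has a solution $\tilde x$.

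Write the associated element of $\tilde T(\tilde x)$ as $\tilde v+\lambda(\tilde\zeta-\theta)$, with $\tilde v\in T(\tilde x)$ and $\tilde\zeta\in\partial f(\tilde x)$. Then

$$\lambda\bigl(D(\tilde x,\theta)-D(x^*,\theta)\bigr)\le\lambda\langle\tilde\zeta-\theta,\tilde x-x^*\rangle\le-\langle\tilde v,\tilde x-x^*\rangle\le-\langle v^*,\tilde x-x^*\rangle\le0 .$$

Hence $D(\tilde x,\theta)\le R$.

Let $j$ be the least index with $a_j\ge c/\sigma^2$. By Theorem 3.1, at most $3j$ iterations give $y\in C$, $v\in T(y)$ and $\zeta\in\partial f(y)$ such that

$$\langle v+\lambda(\zeta-\theta),y-u\rangle\le(\sigma^2/c)\,D(u,\theta)\qquad\text{for all }u\in C.$$

Since $\langle\zeta-\theta,y-u\rangle\ge D(y,\theta)-D(u,\theta)$, we obtain

$$c\langle v,y-u\rangle-D(u,\theta)\le-(1-\sigma^2)D(y,\theta).$$

Maximize over $u$ and use (6). □

REMARK 4.3. If $s\le2$, then $F_{\bar y}$ is affine and monotone on $C$, so (15) is a monotone inclusion. The same holds for all $s$ when $q=2$. To see this, consider a segment in $C$ with direction $h$. Along it, the second derivative of $\psi$, as a measure, is at least $\mu_j(D(u,\xi))\|h\|^2$. By (10), (14) and (3), the derivative of $a_j\langle F_{\bar y}(\hat y(u)),h\rangle$ is at least

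$$-a_jL\alpha^s\|u-z\|^{s-1}\|h\|^2\ge-\tfrac14\mu_j(D(u,\xi))\|h\|^2 .$$

Thus (15) is strongly monotone on $C$.

REMARK 4.4. The proof of Theorem 3.1 uses only three facts about a step: $\hat v\in T(\hat y)$, inequality (16), and the implication $t<1\Rightarrow D(u,\xi)>R/j$. All three can be checked during the computation. Any approximate solution of (11) that satisfies them is admissible.

**5. Lower bounds.** We use a resisting oracle and a nonexpansive shift, in the manner of the Euclidean fixed-point lower bound of Park and Ryu (2022). The shift is given a dead zone so that derivatives of every order are uninformative. We transfer the example to other norms by a linear map, following Guzmán and Nemirovski (2015). As noted in §1, the Euclidean exponent is already known.

PROPOSITION 5.1. *Let $s>1$, $2\le q\le s+1$ and $\beta\in(0,1]$, and let $C$ lie in the unit ball of $\|\cdot\|$. Suppose that a linear map $G:R^n\to R^N$ satisfies*

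$$\|Gx\|_q\le\|x\|\ \text{ for all }x,\qquad G(C)\supset\{w\mid\|w\|_q\le\beta\}.$$

*If $N\ge2(8/\beta)^q(k+1)^{q+2}$, then*

$$\mathcal E(k)\ge\gamma_sL\beta^{s+1}(k+1)^{-\rho},$$

*where $\gamma_s>0$ depends only on $s$.*

PROOF. Fix a $C^\infty$ function $\omega$ on $R$ with $0\le\omega'\le1$, $\omega(t)=0$ for $t\le1$, and $\omega(t)=t-2$ for $t\ge3$. Then $\omega(t)\ge t-2$ for all $t$, and $0\le\omega(t)\le t$ for $t\ge0$. The derivative $\omega^{(m)}$ is bounded and Lipschitz, so it is $\nu$-Hölder with some constant $H>0$ depending only on $s$. Put

$$K=k+1,\qquad\delta=(\beta/8)K^{-1-1/q},\qquad\lambda=L\delta^{s-1}/H.$$

Let $e_1,\dots,e_N$ be the coordinate vectors of $R^N$. For distinct indices $i_1,\dots,i_K$, define

$$S(w)=4K\delta\,e_{i_1}+\sum_{l=1}^{K-1}\delta\,\omega(w_{i_l}/\delta)\,e_{i_{l+1}},\qquad F(x)=\lambda G^{\top}\bigl(Gx-S(Gx)\bigr).$$

The map $S$ is nonexpansive in the Euclidean norm, so $F$ is monotone.

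For vectors $w,\tilde w,h^1,\dots,h^m,g\in R^N$, we have

$$\bigl|\langle(S^{(m)}(w)-S^{(m)}(\tilde w))[h^1,\dots,h^m],g\rangle\bigr|\le H\delta^{1-s}\sum_{l=1}^{K-1}|w_{i_l}-\tilde w_{i_l}|^\nu\,|h^1_{i_l}|\cdots|h^m_{i_l}|\,|g_{i_{l+1}}|.$$

Since $\nu+m+1=s+1\ge q$, Hölder's inequality bounds the sum by

$$\|w-\tilde w\|_q^\nu\,\|h^1\|_q\cdots\|h^m\|_q\,\|g\|_q .$$

The linear part of $F$ does not contribute to differences of $F^{(m)}$. Hence $F$ satisfies H2 with constant $L$.

We now choose the indices against a given method. Regard its output as a $K$th query, and let $w^1,\dots,w^K$ be the images of the queries under $G$. After seeing $w^l$, choose a new index $i_l$ such that the $i_l$th coordinates of $w^1,\dots,w^l$ all have absolute value less than $\delta$. This is possible: each image has $\ell_q$ norm at most one, so fewer than $K\delta^{-q}+K\le N$ indices are excluded.

With this rule, the terms of the sum defining $S$ with index $l$ or higher vanish in a neighborhood of $w^l$. The germ of $F$ at the $l$th query is thus determined by $i_1,\dots,i_l$. All answers are therefore consistent with the final $F$.

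Let $y$ be the output, $w=Gy$ and $g=w-S(w)$. Using $\omega(t)\ge t-2$ and $w_{i_K}<\delta$,

$$\sum_{l=1}^Kg_{i_l}\le w_{i_K}-4K\delta+2(K-1)\delta\le-2K\delta .$$

Consequently $\|g\|_{q'}\ge2K^{1-1/q}\delta=(\beta/4)K^{-2/q}$.

The map $S$ has a fixed point $w^*$, obtained by recursion along $i_1,\dots,i_K$. It is supported on these indices and has entries in $[0,4K\delta]$, so $\|w^*\|_q\le\beta/2$. Hence $G(C)$ contains the $\ell_q$ ball of radius $\beta/2$ around $w^*$. By monotonicity, $\langle g,w-w^*\rangle\ge0$. We conclude that

$$\operatorname{Gap}(y,F(y))\ge\lambda\Bigl(\langle g,w-w^*\rangle+\frac\beta2\|g\|_{q'}\Bigr)\ge\frac{\lambda\beta^2}8K^{-2/q}=\frac{L\beta^{s+1}}{8^sH}K^{-\rho}.\qquad\square$$

PROOF OF THEOREM 3.3. For the upper bounds, take $\theta=0$ and restrict the following functions to $C$.

- For $p\le2$, the function $\|x\|_p^2/(2(p-1))$ is a kernel of degree two (Ball, Carlen and Lieb 1994). We may take $R=1/(2(p-1))$.
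- For $p\ge2$, the Clarkson–McCarthy inequality
$$\|(x+y)/2\|_p^p+\|(x-y)/2\|_p^p\le\tfrac12(\|x\|_p^p+\|y\|_p^p)$$
shows that $2^{p-1}\|x\|_p^p/p$ is a kernel of degree $p$. We may take $R=2^{p-1}/p$.
- On the spectraplex and the simplex, the negative entropy is a kernel of degree two by Pinsker's inequality. We may take $R=\log d$.

Assumption H3 holds because $C$ is compact. Each iteration makes two calls, so (13) with $j=\lfloor k/6\rfloor$ gives the upper bounds.

For the lower bounds, it suffices to exhibit the map $G$ of Proposition 5.1.

- For $p\ge2$, take the identity on $\ell_p$ and the diagonal map on matrices, with $\beta=1$.
- For the Schatten norms with $p<2$, take the first column, with $q=2$ and $\beta=1$.
- For the spectraplex, take the first column without its first entry. Rank-one matrices show that $\beta=1/2$ is valid with $q=2$, and $N=d-1\ge512(k+1)^4$.
- For $\ell_p$ with $p<2$, Dvoretzky's theorem gives, for $d$ large in terms of $N$, a linear map $J:R^N\to R^d$ with $\frac12\|w\|_2\le\|Jw\|_*\le\|w\|_2$. Take $G=J^\top$. Then $\|Gx\|_2\le\|x\|$, and the support function of $G(C)$ is $\|Jw\|_*\ge\frac12\|w\|_2$. So $\beta=1/2$ is valid with $q=2$. □

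**References**

Adil, D., B. Bullins, A. Jambulapati, S. Sachdeva. 2022. Optimal methods for higher-order smooth monotone variational inequalities. arXiv:2205.06167.

Ball, K., E. A. Carlen, E. H. Lieb. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115** 463–482.

Bullins, B., K. A. Lai. 2022. Higher-order methods for convex-concave min-max optimization and monotone variational inequalities. *SIAM J. Optim.* **32** 2208–2229.

Burachik, R. S., A. N. Iusem, B. F. Svaiter. 1997. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.* **5** 159–180.

Burachik, R. S., C. A. Sagastizábal, B. F. Svaiter. 1999. ε-Enlargements of maximal monotone operators: Theory and applications. M. Fukushima and L. Qi, eds. *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods.* Kluwer, Dordrecht. 25–43.

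Carmon, Y., D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. 2022. Optimal and adaptive Monteiro–Svaiter acceleration. *Adv. Neural Inform. Process. Systems* **35**.

Chen, L., et al. 2026a. Halpern iteration accelerates solving high-order monotone variational inequalities. arXiv:2608.08463.

Chen, L., X. Zhang, C. Liu, J. Li, L. Luo, J. Zhang. 2026b. Solving convex-concave problems with $\mathcal O(\epsilon^{-4/(3p+1)})$ $p$th-order oracle complexity. arXiv:2604.19462.

Doikov, N., Yu. Nesterov. 2020. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.* **30** 3146–3169.

Fukushima, M. 1992. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Programming* **53** 99–110.

Guzmán, C., A. Nemirovski. 2015. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31** 1–14.

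Hofbauer, J., W. H. Sandholm. 2009. Stable games and their dynamics. *J. Econom. Theory* **144** 1665–1693.

Jiang, R., A. Mokhtari. 2025. Generalized optimistic methods for convex-concave saddle point problems. *SIAM J. Optim.* **35** 2066–2097.

Jiang, R., T. Yoon. 2026. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212.

Laude, E. 2026. All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710.

Monteiro, R. D. C., B. F. Svaiter. 2012. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.* **22** 914–935.

Park, J., E. K. Ryu. 2022. Exact optimal accelerated complexity for fixed-point iterations. *Proc. 39th Internat. Conf. Machine Learning.*

Rockafellar, R. T. 1970. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **149** 75–88.

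Solodov, M. V., B. F. Svaiter. 2000. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res.* **25** 214–230.

Zhang, H., W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin. 2026. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462.

Zhang, X., L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang. 2026. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557.
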